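# What heavy-tailed block maxima conceal: the hybrid-Hill estimator under finite dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid-Hill estimator applies Hill's statistic to the largest block maxima. For independent data it is consistent whatever the block length $m$. We ask what it estimates, and what any function of the block maxima can estimate, when the data are stationary and $d$-dependent and only the marginal distribution is assumed heavy-tailed. For every $m\ge2$ and $d\ge1$ the estimator can be inconsistent, and we find the exact interval that its limit points can fill. The law of the block maxima determines the marginal tail only up to an explicit factor $R$, which equals one precisely when $m=1$ or $d=1$. Even with exactly Fréchet margins, the minimax relative error for the extreme value index is $(\log R+o(1))/\log n$. For a fixed sequence the optimal constant is half as large. We also obtain the exact constant for blocks of length $n^{\mu}$, $\mu\neq1/3$. It jumps at $\mu=1/3$: for 1-dependent data, shorter blocks allow a polynomial rate and longer blocks only a logarithmic one.

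## 1 Introduction

Inference on a heavy tail starts either from block maxima (BM) or from peaks over a threshold (POT). For independent data the two approaches have been compared in detail, and both give polynomial rates under second order conditions with a negative second order parameter (Ferreira and de Haan, 2015; Bücher and Zhou, 2021). Neves and Xu (2025) join them by applying a POT estimator to the largest BM, with no need for long blocks. Their theorems concern independent data. Appealing to an extremal index approximation, they also argue that their tail condition on the BM persists under mild mixing.

This paper examines whether the block length remains immaterial under the strongest form of mixing, finite dependence. An example shows the difficulty. If the $Z_t$ are independent and identically distributed (i.i.d.), the sequences $\max(Z_t,Z_{t-2})$ and $\max(Z_t,Z_{t-1},Z_{t-2})$ have identical BM for every $m\ge2$. Their marginal tails are nevertheless in the ratio $2:3$. If the middle term fades in or out as the level rises, the slope of the marginal tail changes and the BM do not record it. We determine exactly how much can be hidden in this way.

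Let $X_1,\dots,X_n$ have common distribution function $F$ and let $n=mk$. The BM are
$$M_i=\max\{X_t:(i-1)m<t\le im\},\qquad i=1,\dots,k,$$
with order statistics $M_{1:k}\le\dots\le M_{k:k}$. The hybrid-Hill (H2) estimator is
$$\hat\gamma^{\rm H2}=\frac1{k_0}\sum_{i=0}^{k_0-1}\log M_{k-i:k}-\log M_{k-k_0:k},$$
where $k_0$ is intermediate, meaning $k_0\to\infty$ and $k_0/k\to0$. The case $m=1$ is the estimator of Hill (1975).

### 1.1 Structure of the paper

An integer $d\ge1$ is fixed, and the first condition is assumed throughout.

*Condition S.* The sequence $(X_t)_{t\in\mathbb Z}$ is strictly stationary, and $(X_t)_{t\le0}$ is independent of $(X_t)_{t>d}$.

**Section 2** identifies what the law of the BM says about $\bar F=1-F$. **Section 3** finds the range of the H2 estimator under the usual first order condition.

*Condition T1.* $\bar F$ is regularly varying with index $-1/\gamma$, for some $\gamma>0$.

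**Section 4** considers all estimators based on the BM, for fixed and for growing blocks. It uses a quantitative condition with fixed constants $C_0\ge1$ and $\tau\in(0,1]$.

*Condition T2.* $F$ is continuous, and there are $\gamma,\sigma>0$ such that $\bar F(x)\le1/2$ implies $x>0$ and
$$\bigl|\log\bar F(x)+\gamma^{-1}\log(x/\sigma)\bigr|\le C_0\bar F(x)^\tau .$$

Let $\mathcal P$ be the class of laws satisfying S and T2. Let $\mathcal P_F\subset\mathcal P$ consist of those with Fréchet margins $\exp\{-(x/\sigma)^{-1/\gamma}\}$. **Section 5** treats a law that does not change with $n$. The lemmas are proved in **Section 6**.

### 1.2 Notation

Put $\bar H(x)=P(M_1>x)$ and
$$v=\lceil d/m\rceil,\qquad w=(v-1)m+1,\qquad r=d+1-w\in\{1,\dots,m\},\qquad b=r/m,$$
$$R=\max\Bigl\{\frac wv,\frac{d+1}{v+1}\Bigr\},\qquad \zeta=\frac{d(m-1)}{m(d+1)}.$$
Thus $R=(d+1)/2$ for $m\ge d$, and $R\to m$ as $d\to\infty$. Also $R=1$ if and only if $m=1$ or $d=1$.

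For $A\subset\{0,\dots,d\}$, let $K(A)$ be the number of blocks met by $J+A$, where $J$ is uniform on $\{1,\dots,m\}$. Define
$$c(A)=EK(A),\quad \pi(A)=P\{K(A)=v+1\},\quad \alpha=\min(c,v),\quad \beta=(c-v)_+/b,$$
so that $c=\alpha+b\beta$.

Our examples are moving maxima in the manner of Deheuvels (1983). A *design* is a measure $\nu$ on $[0,\infty)^{d+1}$. Its points $z$ are called clusters, and $z_i$ is the height of site $i$. A *singleton* is a cluster in which only $z_0$ is positive. Given independent Poisson processes $\Pi_t$ with intensity $\nu$, the sequence
$$X_t=\sup\{z_i:z\in\Pi_{t-i},\ 0\le i\le d\}$$
satisfies Condition S, and
$$-\log F(x)=\sum_i\nu(z_i>x),\qquad -\log P(M_1\le x)=m\int c(\{i:z_i>x\})\,\nu(dz).\tag{1.1}$$
Given continuous nonincreasing functions $Q_i$ vanishing at infinity, the *comonotone design* is the image of Lebesgue measure on $\{\xi>0\}$ under $\log z_i=\sup\{s:Q_i(s)>\xi\}$. It has $\nu(\log z_i>s)=Q_i(s)$.

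### 1.3 Earlier work on dependent maxima

Hill's estimator is consistent under S and T1 (Hsing, 1991). The theory of BM estimators for time series assumes instead that the maxima themselves converge (Bücher and Segers, 2018; Carl et al., 2025). Cluster-based inference assumes joint regular variation (Basrak and Segers, 2009). Such assumptions do not follow from the margins, since a mixing sequence need not have an extremal index (O'Brien, 1974; Leadbetter, 1983).

The possible laws of a maximum of arbitrarily dependent, identically distributed variables were studied by Lai and Robbins (1976) and Rychlik (1994). The cluster approximations that we use go back to Newell (1964). The estimator in Section 4 follows de Haan and Resnick (1980) in taking a slope between distant levels. The lower bounds are two-point arguments, as in Hall and Welsh (1984) for i.i.d. data. We know of no earlier determination of the range of a BM estimator, or of the optimal accuracy of such estimators, under marginal assumptions alone.

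## 2 The marginal tail as seen through block maxima

The following function depends only on the law of the BM:
$$\Gamma(x)=\frac{\bar H(x)}m+\Bigl(\frac1r-\frac1m\Bigr)\bigl\{\bar H_*(x)-\bar H(x)^{v+1}\bigr\},\qquad \bar H_*(x)=P\Bigl(\min_{1\le i\le v+1}M_i>x\Bigr).$$
Its second term uses the clusters that are cut by block boundaries.

**Theorem 1.** *There is a constant $C$, depending only on $d$, such that for all $m$ and $x$,*
$$\Gamma(x)-Cm\bar F(x)^2\le\bar F(x)\le R\,\Gamma(x)+Cm\bar F(x)^2.$$
*Hence two sequences with unbounded margins and the same law of $(M_i)$ satisfy $\limsup_{x\to\infty}\bar F_1(x)/\bar F_2(x)\le R$. This bound is attained.*

The proof rests on a counting lemma and a cluster approximation.

**Lemma 2.** *The set functions $\alpha$ and $\alpha+\beta$ are nondecreasing, and $v\beta\le\alpha$. For $A\subset\{0,\dots,d\}$ we have $c(A)\ge(1-\zeta)|A|$ and*
$$\alpha(A)+\beta(A)\ \le\ c(A)+(b^{-1}-1)\pi(A)\ \le\ |A|\ \le\ \frac wv\alpha(A)+r\beta(A).$$

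**Lemma 3.** *Put $W=(v+1)m$ and $A_x=\{0\le t\le d:X_t>x\}$. Let $T_u$ be the event that $X_0>u$, while $X_t\le u$ for $-W\le t<0$ and for $d<t\le d+W$. For $x\ge u$, the quantities*
$$\bar F(x),\qquad \bar H(x)/m,\qquad \bar H_*(x)/m$$
*differ by $O(\bar F(u)^2)$ from, respectively,*
$$E[|A_x|;T_u],\qquad E[c(A_x);T_u],\qquad E[\pi(A_x);T_u].$$
*The implied constants depend only on $m$ and $d$.*

**Proof of Theorem 1.** Write $p=\bar F(x)$, and suppose first that $m\le d$. Lemma 3 gives
$$\Gamma(x)=E[c(A_x)+(b^{-1}-1)\pi(A_x);T_x]+O(p^2).$$
For nonempty $A$, put $t=v\beta(A)/\alpha(A)\in[0,1]$. The ratio of the last to the first term of the chain in Lemma 2 is $(w+rt)/(v+t)\le R$. Both inequalities follow.

Now let $m>d$, so that $v=1$ and $r=d$. Put $\bar H_j=P(\max_{1\le t\le j}X_t>x)$ and $\vartheta=\bar H_{d+1}-\bar H_d$. Condition S gives $\bar H_j-\bar H_{j-1}=\vartheta+O(jp^2)$ for $j>d$. Therefore
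$$\Sigma:=2\bar H_d-\bar H_{2d}=\bar H_d-d\vartheta+O(p^2),\qquad \bar H(x)=m\vartheta+\Sigma+O(m^2p^2).$$
Here $\Sigma$ is the probability of an exceedance both in the last $d$ times of block 1 and in the first $d$ times of block 2.

Write $\mathbf 1\{M_1>x\}=I_1+J_1$, where $I_1$ indicates an exceedance in the first $m-d$ times of the block. Decompose $\mathbf 1\{M_2>x\}=I_2+J_2$ likewise, using the last $m-d$ times. Each $I_i$ is independent of the other block, so
$$\bar H_*(x)-\bar H(x)^2={\rm Cov}(J_1,J_2)=\Sigma+O(mp^2).$$
Consequently
$$\Gamma(x)=\vartheta+\Sigma/d+O(mp^2)=\bar H_d/d+O(mp^2).$$
But $\bar H_d/d$ is the function $\Gamma$ for block length $d$, which has the same $R$. The first case therefore applies.

For attainment we define a *skeleton* $\mathcal S\subset\{0,\dots,l\}$. If $R=w/v$, take $l=w-1$ and $\mathcal S=\{0,m,\dots,(v-1)m\}$. Otherwise take $l=d$ and add the site $d$ to this set. In both cases $(l+1)/|\mathcal S|=R$, and a block that meets $t+\{0,\dots,l\}$ also meets $t+\mathcal S$. For i.i.d. Fréchet $Z_t$, the sequences $\max_{0\le i\le l}Z_{t-i}$ and $\max_{i\in\mathcal S}Z_{t-i}$ thus have identical BM and limiting tail ratio $R$. $\square$

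## 3 Range of the H2 estimator

Let $L\in(0,1]$ solve $(1-L)e^L=\zeta$, and put
$$U=1+\max_{0\le t\le1}\Bigl\{\log(w+rt)-\frac{(1-b)v\log v+b(v+t)\log(v+t)}{v+bt}\Bigr\}.$$

**Theorem 4.** *Fix $m$, a distribution $F$ satisfying T1, and an intermediate sequence $k_0$.*

*(i) For every $\varepsilon>0$, $P(\gamma L-\varepsilon\le\hat\gamma^{\rm H2}\le\gamma U+\varepsilon)\to1$.*

*(ii) There is a single sequence satisfying S, with margin $F$, for which every point of $[\gamma L,\gamma U]$ is the limit in probability of $\hat\gamma^{\rm H2}$ along some subsequence.*

**Remark 1.** For $m=1$ we have $L=U=1$, whereas $L<1<U$ for every $m\ge2$. If $m$ divides $d$, then $U=1+\log R$. For $m=2$ and $d=1$ the interval $[L,U]$ is about $[0.90,1.23]$. For $m=d=20$ it is about $[0.38,3.35]$. So no mixing condition implied by finite dependence can, by itself, extend the consistency of H2 to dependent data.

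The next lemma reduces the theorem to a study of $e(u)=E[\log(M_1/u)\mid M_1>u]$.

**Lemma 5.** *In the setting of Theorem 4, let $\hat u=M_{k-k_0:k}$. Then $k\bar H(\hat u)/k_0\to1$ and $\hat\gamma^{\rm H2}-e(\hat u)\to0$ in probability.*

### 3.1 Bounds

**Proof of Theorem 4(i).** Put
$$G_u(y)=\frac{\bar H(uy^{-\gamma})}{m\bar F(u)},\qquad \mathcal E(G)=\frac1{G(1)}\int_0^1G(y)\frac{dy}y,$$
so that $e(u)=\gamma\mathcal E(G_u)$. For $x<x'$ we have
$$\bar F(x)\le\bar H(x)\le m\bar F(x),\qquad \bar H(x)-\bar H(x')\le m\{\bar F(x)-\bar F(x')\}.\tag{3.1}$$
By Helly's theorem, every sequence $u\to\infty$ has a subsequence along which $G_u$ converges to a 1-Lipschitz function $G$ with $y/m\le G(y)\le y$. Potter's bound gives $G_u(y)\le2\sqrt y$ on $(0,1]$ for large $u$, so $\mathcal E(G_u)\to\mathcal E(G)$. By Lemma 5 it suffices to prove $L\le\mathcal E(G)\le U$.

Lemmas 2 and 3 give $G(y)\ge(1-\zeta)y$. With $z=1-G(1)\in[0,\zeta]$, the Lipschitz property also gives $G(y)\ge y-z$ on $(0,1]$. Integrating the larger of these two bounds,
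$$\int_0^1G(y)\frac{dy}y\ge1-z-z\log(\zeta/z),$$
where the last term is zero if $z=0$. By the definition of $L$ and the inequality $\log x\le x-1$,
$$z\log(\zeta/z)=zL+z\log\frac{1-L}z\le(1-L)(1-z).$$
Hence $\mathcal E(G)\ge L$.

For the upper bound, pass to a further subsequence along which $E[\alpha(A_u);T_u]/\bar F(u)\to\bar\alpha$ and $E[\beta(A_u);T_u]/\bar F(u)\to\bar\beta$. We have $c=(1-b)\alpha+b(\alpha+\beta)$, where both $\alpha$ and $\alpha+\beta$ are nondecreasing and at most $|A|$. Lemma 3 therefore yields
$$G(y)\le(1-b)\min(y,\bar\alpha)+b\min(y,\bar\alpha+\bar\beta),\qquad 0<y\le1,\tag{3.2}$$
with $\bar\alpha+\bar\beta\le1$ and equality at $y=1$. Put $t=v\bar\beta/\bar\alpha\in[0,1]$. The last inequality of Lemma 2 gives $1\le(\bar\alpha/v)(w+rt)$, that is,
$$\bar\alpha\ge\frac v{w+rt},\qquad \bar\alpha+\bar\beta\ge\frac{v+t}{w+rt}.\tag{3.3}$$
Since $\int_0^1\min(y,a)\,dy/y=a(1-\log a)$ for $0<a\le1$, we conclude that
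$$\mathcal E(G)\le1-\frac{(1-b)v\log\bar\alpha+b(v+t)\log(\bar\alpha+\bar\beta)}{v+bt}\le U.\qquad\square$$

### 3.2 Attainment

**Proof of Theorem 4(ii).** Assume $m\ge2$. We first describe clusters by *levels* $y$, with small levels corresponding to large heights. In each of the two measures below, the levels of all occupied sites together have Lebesgue intensity on $(0,1]$. We write $G(y)$ for the integral of $c(\{\text{sites of level}<y\})$.

In $\nu^-$, levels $y\le e^{-L}$ occur in constant clusters that fill $\{0,\dots,d\}$, with intensity $dy/(d+1)$. Larger levels occur as singletons. Then $G^-(y)=\max\{(1-\zeta)y,\ y-1+L\}$ and $\mathcal E(G^-)=L$.

For $\nu^+$, let $t$ attain the maximum defining $U$, and give the measure total mass $s=1/(w+rt)$. A fraction $t$ of the clusters occupy $\{0,\dots,d\}$, and the others occupy $\{0,\dots,w-1\}$. Levels are assigned as follows.

- The sites $0,m,\dots,(v-1)m$ share a level that is uniform on $(0,vs)$.
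- Site $d$, if occupied, has a level that is uniform on $(vs,(v+t)s)$.
- The other occupied sites have levels uniform on $((v+t)s,1)$.

These three groups raise $c$ by $v$, $b$ and $0$ respectively. So equality holds in (3.2) and (3.3), and $\mathcal E(G^+)=U$.

For rational $a\in[0,1)$, let $\nu_a$ be $a\nu^++(1-a)\nu^-$, supplemented by singletons with Lebesgue intensity on $(1,2]$. Its function $G^a$ is continuous and strictly increasing on $(0,2]$. The values $\mathcal E(G^a)$ are dense in $[L,U]$.

Let $(a_i)$ list each such rational infinitely often. Choose $k_1<k_2<\cdots$ so that
$$\delta_i=\frac{k_0(k_i)}{mk_iG^{a_i}(1)}\quad\text{satisfies}\quad\delta_{i+1}\le\frac{\delta_i}{i+1}.$$
Put $\epsilon_i=2\sum_{j\ge i}\delta_j$, so that $\epsilon_{i+1}=o(\delta_i)$. In the measure $\delta_i\nu_{a_i}$, replace each level $y$ by the height $1/(\epsilon_{i+1}+\delta_iy)$. Sum these measures over $i$, and add singletons with intensity $z^{-2}dz$ on $(0,1/\epsilon_1)$. By (1.1), this design has unit Fréchet margins. Apply $V=(1/(-\log F))^{\leftarrow}$ to obtain margin $F$.

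Take the subsequence on which $a_i=a$, and put $u_i=V(1/\delta_i)$. Then $\bar F(u_i)\sim\delta_i$. By (1.1), $G_u\to G^a$ on $(0,2)$ whenever $u\sim u_i$. In particular,
$$\frac{k_i}{k_0(k_i)}\bar H(u_iy^{-\gamma})\to\frac{G^a(y)}{G^a(1)}.$$
Lemma 5 and strict monotonicity give $\hat u/u_i\to1$, and then $\hat\gamma^{\rm H2}\to\gamma\mathcal E(G^a)$, in probability. The set of subsequential limits is closed, which completes the proof. $\square$

## 4 Optimal estimation from block maxima

Now let $m$ be fixed, or let $m\to\infty$. In either case assume $\log m/\log n\to\mu\in[0,1)$, with $\mu\ne1/3$. Put
$$\kappa=\begin{cases}\displaystyle\min\Bigl\{\frac{\log R}{1-2\mu},\ \frac{\log R+\log(d+1)}{2(1-\mu)}\Bigr\},&\mu<1/3,\\[3mm]\displaystyle\frac{\log(d+1)}{1-\mu},&\mu>1/3.\end{cases}$$
For fixed $m$ this is $\kappa=\log R$. An *estimator* is any measurable function of $M_1,\dots,M_k$, and it may use $m$ and $d$.

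**Theorem 6.** *(i) There is an estimator such that, for every $\varepsilon>0$,*
$$\sup_{P\in\mathcal P}P\Bigl(\Bigl|\frac{\hat\gamma}\gamma-1\Bigr|>\frac{\kappa+\varepsilon}{\log n}\Bigr)\to0.$$
*If $\kappa=0$, it can be chosen so that $\hat\gamma/\gamma-1=O_P(n^{-\eta})$ uniformly over $\mathcal P$, for some $\eta>0$.*

*(ii) For every estimator and every $0<\varepsilon<\kappa$,*
$$\liminf\ \sup_{P\in\mathcal P_F}P\Bigl(\Bigl|\frac{\hat\gamma}\gamma-1\Bigr|>\frac{\kappa-\varepsilon}{\log n}\Bigr)\ge\frac12.$$

**Remark 2.** On $\mathcal P_F$, the sample variance of the $\log X_t$ estimates $\pi^2\gamma^2/6$ with relative error $O_P(n^{-1/2})$, uniformly. When $m,d\ge2$, the BM of $n$ observations are therefore worth only order $(\log n)^2$ raw observations. This holds even for blocks of length two.

**Remark 3.** For $d=1$, the rate is polynomial when $\mu<1/3$, and the optimal error is asymptotically $\log2/\log k$ when $\mu>1/3$. Classical BM theory requires $\sqrt kA(m)=O(1)$ for a second order function $|A|$ of index $\rho$. If $\rho>-1$, this forces $\mu\ge1/(1-2\rho)>1/3$. We do not treat $\mu=1/3$, and we do not determine the best polynomial rate when $\kappa=0$.

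### 4.1 A slope between distant levels

**Proof of Theorem 6(i).** All bounds below are uniform over $\mathcal P$. The number of exceedances of $x$ in a block is at most $(d+1)\mathbf 1\{M_1>x\}$ plus the number of pairs of exceedances more than $d$ apart. Hence
$$\bar H/m\le\bar F\le(d+1)\bar H/m+m\bar F^2.\tag{4.1}$$

Let $u(p)$ be the $\lceil np\rceil$-th largest of the first $\lfloor k/2\rfloor$ BM. Suppose that $np\to\infty$ and that $mp$ is below a small constant depending on $d$. By (4.1), the expected number of these BM above $x$ is at most $np/2$ when $\bar F(x)=p$. It is at least $2np$ when $\bar F(x)=8(d+1)p$. The variances are $O(np)$, so
$$P\{p\le\bar F(u(p))\le8(d+1)p\}\to1.\tag{4.2}$$

Estimate $\bar H$ and $\bar H_*$ by the frequencies $\hat H$ and $\hat H_*$ in the last $\lfloor k/3\rfloor$ BM, and substitute them in $\Gamma$ to obtain $\hat\Gamma$. For large $k$ these BM are independent of $u=u(p)$. Condition S gives $\bar H_*\le d\bar F+m^2\bar F^2$. Conditionally on $u$, Chebyshev's inequality yields
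$$\frac{\hat H(u)}{\bar H(u)}=1+O_P\bigl((np)^{-1/2}\bigr),\qquad \frac{\hat\Gamma(u)-\Gamma(u)}p=O_P\bigl((kp)^{-1/2}+mk^{-1/2}\bigr).\tag{4.3}$$

Put $Y_1(p)=\log\{\sqrt R\,\hat\Gamma(u)\}$ and $Y_2(p)=\log\{\sqrt{d+1}\,\hat H(u)/m\}$. By Theorem 1, (4.1) and T2,
$$|Y_1(p)+\gamma^{-1}\log(u/\sigma)|\le\tfrac12\log R+O_P\bigl(p^\tau+mp+(kp)^{-1/2}+mk^{-1/2}\bigr),$$
$$|Y_2(p)+\gamma^{-1}\log(u/\sigma)|\le\tfrac12\log(d+1)+O_P\bigl(p^\tau+mp+(np)^{-1/2}\bigr),$$
provided that the respective error terms tend to zero. Note that $mk^{-1/2}\to0$ when $\mu<1/3$.

Define
$$\hat\gamma_{ij}(p,p')=\frac{\log u(p')-\log u(p)}{Y_i(p)-Y_j(p')},$$
with an arbitrary value where this is undefined. By (4.2), the numerator is $\gamma\{\log(p/p')+O_P(1)\}$. With $p=1/(m\log n)$ we obtain the following bounds.

| Estimator | $p'$ | Valid for | Bound on $\log n\,\lvert\hat\gamma/\gamma-1\rvert$, up to $o_P(1)$ |
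|---|---|---|---|
| $\hat\gamma_{11}$ | $(\log n)/k$ | $\mu<1/3$ | $\log R/(1-2\mu)$ |
| $\hat\gamma_{12}$ | $(\log n)/n$ | $\mu<1/3$ | $\{\log R+\log(d+1)\}/\{2(1-\mu)\}$ |
| $\hat\gamma_{22}$ | $(\log n)/n$ | $\mu<1$ | $\log(d+1)/(1-\mu)$ |

One of these bounds equals $\kappa$. If $\kappa=0$, then $R=1$ and $\mu<1/3$. In that case every error term for $\hat\gamma_{11}(n^{-1/2},n^{-2/3})$ is polynomially small. $\square$

### 4.2 Indistinguishable sequences

**Lemma 7.** *Let $0<\kappa'<\kappa$ and $\delta=2\kappa'/\log n$. For large $n$ there are $P_0,P_1\in\mathcal P_F$, with indices $\gamma_0=1$ and $\gamma_1=1/(1+\delta)$, such that the total variation distance between their laws of $(M_1,\dots,M_k)$ tends to zero.*

**Proof of Theorem 6(ii).** Apply Lemma 7 with $\kappa'>\kappa-\varepsilon$. The two intervals $\gamma_i\{1\pm(\kappa-\varepsilon)/\log n\}$ are eventually disjoint. The two error probabilities therefore sum to at least $1-o(1)$. $\square$

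## 5 Optimal estimation for a fixed sequence

The laws in Lemma 7 change with $n$. Holding the law fixed leaves the rate logarithmic and halves the constant.

**Theorem 8.** *Let $m$ be fixed with $R>1$, and let $0<\varepsilon<\frac12\log R$.*

*(i) There is an estimator such that, for every $P\in\mathcal P$,*
$$P\bigl(\log n\,|\hat\gamma/\gamma-1|>\tfrac12\log R+\varepsilon\bigr)\to0.$$

*(ii) For every estimator there is a single $P\in\mathcal P_F$ such that*
$$\limsup P\bigl(\log n\,|\hat\gamma/\gamma-1|>\tfrac12\log R-\varepsilon\bigr)\ge\tfrac12.$$

**Proof.** (i) Put $\psi(x)=\log\Gamma(x)+\gamma^{-1}\log x$. By Theorem 1 and T2, there is a small $p_0$, common to all of $\mathcal P$, such that $\psi$ oscillates by at most $\log R+\varepsilon$ on $\{\bar F\le8(d+1)p_0\}$. Let
$$u_0=u(p_0),\qquad u_1=u(1/(m\log n)),\qquad u_2=u((\log n)/k).$$
With $\tilde\gamma$ the estimator of Theorem 6, put $\hat\psi(x)=\log\hat\Gamma(x)+\tilde\gamma^{-1}\log x$.

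Split the sums defining $\hat H$ and $\hat H_*$ into finitely many sums of independent terms. The Dvoretzky–Kiefer–Wolfowitz inequality then gives $\sup|\hat\Gamma-\Gamma|=O_P(k^{-1/2})$. On $[u_0,u_1]$ we have $1/\Gamma=O_P(\log n)$ and $\log x=O_P(\log\log n)$. Hence $\hat\psi-\psi=o_P(1)$ uniformly on this interval.

Let $\hat a$ be the average of the supremum and infimum of $\hat\psi$ on $[u_0,u_1]$. The function $\psi$ is fixed, $u_0$ is tight and $u_1\to\infty$. So $\hat a$ differs by $o_P(1)$ from the same average for $\psi$ on $[u_0,\infty)$. It follows that
$$|\hat a-\psi(u_2)|\le(\log R+\varepsilon)/2+o_P(1).$$
Take $\hat\gamma=\log u_2/\{\hat a-\log\hat\Gamma(u_2)\}$. By (4.3), its denominator is $\gamma^{-1}\log u_2+\hat a-\psi(u_2)+o_P(1)$. Since $\gamma^{-1}\log u_2/\log n\to1$ in probability, the claim follows.

(ii) Fix $0<\eta<\min(\varepsilon,1)$. Let $\Theta$ be the set of pairs $(a,\phi)$, where $a\in[1,2]$ and $\phi:\mathbb R\to[\eta,\log R]$ is $\eta$-Lipschitz. Equip it with convergence of $a$, locally uniform convergence of $\phi$, and local $L^1$ convergence of $\phi'$. This space is completely metrisable.

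Use the skeleton of Section 2, and consider the comonotone design with functions
$$Q(s)=\frac{e^{-as-\phi(s)}}{|\mathcal S|}\ \text{ on }\mathcal S,\qquad \frac{e^{-as}(1-e^{-\phi(s)})}{l+1-|\mathcal S|}\ \text{ on }\{0,\dots,l\}\setminus\mathcal S.$$
Both functions are nonincreasing, and the second is at most $Q$. The margin is Fréchet with $\gamma=1/a$. The BM are a fixed function of $n+d$ i.i.d. variables with distribution function $e^{-Q}$. Their law is therefore continuous on $\Theta$ in total variation.

Let $O_N$ be the set of parameters for which the probability in (ii) exceeds $1/2-1/N$ for some $k\ge N$. It is open, by this continuity and Fatou's lemma. By Baire's theorem, it suffices to show that it is dense.

The pairs with the following properties are dense in $\Theta$:

- $a<2$, and the Lipschitz constant of $\phi$ is below $\eta$;
- $\phi$ takes values in a compact subset of $(\eta,\log R)$;
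- $\phi(s)=\log R-\eta$ for all large $s$.

For such a pair, put
$$s_-=-2\log\log n,\qquad s_+=\frac{\log n+\log\log n}a,\qquad \delta=\frac{\log R-2\eta}{s_+},$$
and $\phi_n(s)=\phi(s)-\delta\max\{s_-,\min(s,s_+)\}$. Then $(a+\delta,\phi_n)$ eventually lies in $\Theta$ and converges to $(a,\phi)$.

The two parameters have the same $Q$ on $[s_-,s_+]$. This interval contains all $n+d$ variables with probability tending to one, so the two laws of the BM merge in total variation. The ratio of their indices is $1+(\log R-2\eta+o(1))/\log n$. Since $\eta<\varepsilon$, one of the two parameters lies in $O_N$ for all large $k$. Hence $O_N$ is dense. $\square$

## 6 Proofs

**Proof of Lemma 2.** Assume $A$ is nonempty. The quantity $mc(A)$ counts the integers $s$ for which $s+A$ meets $\{1,\dots,m\}$. So $c$ is nondecreasing, and
$$|A|+m-1\le mc(A)\le d+m.\tag{6.1}$$
As $|A|\le d+1$, the left inequality gives $c(A)\ge(1-\zeta)|A|$. The right one says that $c\le v+b$. Thus $\beta\le1$ and $v\beta\le\alpha$. Since $\alpha\le v$, (6.1) also gives
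$$|A|\le m\alpha-(m-1)+r\beta\le\Bigl(m-\frac{m-1}v\Bigr)\alpha+r\beta=\frac wv\alpha+r\beta.$$

The variable $K(\{0,\dots,d\})$ equals $v+1$ with probability $b$, and $v$ otherwise. Hence $\pi\le b$ and $c\le v+\pi$. The latter gives $b\beta\le\pi$, which is enough for the first inequality of the chain.

For the middle inequality, use $K(A)\le|A|$. If $\pi(A)=0$, it reads $c(A)\le|A|$. Otherwise
$$|A|\ge v+1=(v+b)+(1-b)\ge c+(b^{-1}-1)\pi.\qquad\square$$

**Proof of Lemma 3.** Let $D$ be one of the events $\{X_1>x\}$, $\{M_1>x\}$ and $\{\min_{i\le v+1}M_i>x\}$. Each depends only on the exceedances of $x$ in $[1,W]$, and requires at least one. Let $\Omega$ be the event that no two exceedances of $u$ in $[-2W,3W]$ are more than $d$ apart. Condition S gives $P(\Omega^c)=O(\bar F(u)^2)$.

For $1-d\le s\le W$, let $T^s$ and $A^s$ denote $T_u$ and $A_x$ computed from $(X_{s+t})_t$. On $\Omega$, at most one $T^s$ occurs, and one does occur if $u$ is exceeded in $[1,W]$. When $T^s$ occurs, the exceedances of $x$ in $[-2W,3W]$ form the set $s+A^s$. So on $\Omega$,
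$$\mathbf 1_D=\sum_s\mathbf 1_{T^s}\,\mathbf 1\{\text{the exceedance set }s+A^s\text{ produces }D\}.$$
Take expectations and use stationarity. For a given $A$, the number of shifts producing $D$ is $|A|$, $mc(A)$ or $m\pi(A)$ respectively. In the last case we use that $v+1$ blocks met by a translate of $A$ must be consecutive. $\square$

**Proof of Lemma 5.** Choose $u_k$ with $m\bar F(u_k)\sim k_0/k$, and put
$$\hat G_k(y)=\frac1{k_0}\sum_i\mathbf 1\{M_i>u_ky^{-\gamma}\},\qquad \hat I_k(y)=\gamma\int_0^y\hat G_k(s)\frac{ds}s.$$
Let $G_k$ and $I_k$ be their expectations. By (3.1) and Potter's bound, every subsequence has a further one along which $G_k\to G$ and $I_k\to I$, where the limits are continuous and $y/m\le G(y)\le y$.

The BM are finitely dependent, and $E[\log^2(M_1/u);M_1>u]=O(\bar F(u))$. So both statistics have variance $O(1/k_0)$ at each $y$. By monotonicity, $\hat G_k\to G$ and $\hat I_k\to I$ locally uniformly in probability. The convergence of $G_k$ and $I_k$ is locally uniform too.

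Write $\hat u=u_k\hat y^{-\gamma}$. Even in the presence of ties, $\hat G_k(\hat y)\le1<\hat G_k(y)$ for $y>\hat y$. Hence $\hat y\in[1/2,2m]$ with probability tending to one, and $G_k(\hat y)\to1$ in probability. Finally, $\hat\gamma^{\rm H2}=\hat I_k(\hat y)$ and $e(\hat u)=I_k(\hat y)/G_k(\hat y)$. $\square$

**Proof of Lemma 7.** We work with log-heights $s$. The two margins will be $\exp(-\Lambda_0)$ and $\exp(-\Lambda_1)$, where
$$\Lambda_0(s)=e^{-s},\qquad\Lambda_1(s)=e^{-s-f(s)},$$
and $f$ is affine with slope $\delta$. These are Fréchet laws with the required indices. Put
$$s_-=\log m-2\log\log n,\qquad s_*=\log k+\log\log n,\qquad s_+=\log n+\log\log n.$$

*Case $\mu<1/3$.* Here $R>1$. Use the skeleton of Section 2, for which $l=d$ if $m\to\infty$. We have $\delta(s_*-s_-)\to2\kappa'(1-2\mu)$ and $\delta(s_+-s_-)\to2\kappa'(1-\mu)$. Since $\kappa'<\kappa$ and $R\le l+1$, we can choose $f$ so that, for some fixed $\eta>0$ and all large $n$,
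$$f(s_-)=-\log R+\eta,\qquad f(s_*)\le\log R,\qquad f(s_+)\le\log(l+1).\tag{6.2}$$
On $[s_-,\infty)$ put $Q=\max(\Lambda_0,\Lambda_1)/(l+1)$, so that $e^{-s}/(l+1)\le Q(s)\le e^{-s}$. We specify two comonotone designs on this half-line. In each, singletons supply the marginal intensity below $s_-$.

For $P_0$, give the function $Q$ to the skeleton sites. Give $(\Lambda_0-|\mathcal S|Q)/(l+1-|\mathcal S|)$ to the other sites of $\{0,\dots,l\}$. This function is at most $Q$, and it is proportional to $e^{-s}\{1-\max(1,e^{-f})/R\}$. The factor in braces is bounded away from zero and has slope at most $\delta$. So the function is decreasing for large $n$.

For $P_1$, list the sites of $\{0,\dots,l\}$ with the skeleton first. Give the $j$-th site the function
$$Q\min\{1,(\Lambda_1/Q-j+1)_+\}.$$
The ratio $\Lambda_1/Q=(l+1)\min(1,e^{-f})$ is nonincreasing, so these functions are nonincreasing. They sum to $\Lambda_1$. By (6.2), the first equals $Q$ on $[s_-,s_+]$, and those of all skeleton sites equal $Q$ on $[s_-,s_*]$.

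Generate both sequences from the same Poisson points $\xi$. A cluster with $\xi\ge Q(s_*)$ has the same constant height on its skeleton under both laws, and no greater height elsewhere. It therefore makes the same contribution to every BM. A cluster with $Q(s_+)\le\xi<Q(s_*)$ has the same maximum under both laws. It makes the same contribution unless it crosses a block boundary.

The two samples of BM thus coincide unless one of three events occurs:

- Some cluster meeting $[1,n]$ has $\xi<Q(s_+)$. This has probability at most $(n+d)Q(s_+)\to0$.
- Some cluster crossing a boundary has $\xi<Q(s_*)$. This has probability at most $(k+1)dQ(s_*)\to0$.
- Some $\log M_i$ is at most $s_-$. Under either law this has probability at most $k\exp\{-mQ(s_-)\}\to0$.

*Case $\mu>1/3$.* Let $f$ vanish at the midpoint of $I=[s_-,s_+]$. For some fixed $\eta\in(0,1)$ and all large $n$, we have $|f|\le\log(d+1)-2\eta$ on $[s_-,s_++1]$. Put $\lambda_i=-\Lambda_i'$, and on this interval let
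$$g=\frac{e^\eta\max(\lambda_0,\lambda_1)}{d+1}.$$
For large $n$ we have $g\le\lambda_i$, $g(s)\asymp e^{-s}$ and $|(\log g)'|\le2$. Define $h_i=\mathbf 1_I(\lambda_i-g)/d$, so that $0\le h_i\le e^{-\eta}g$.

Under $P_i$, a non-singleton cluster has a common log-height $s'$ at sites $1,\dots,d$, with intensity $h_i(s')\,ds'$. Its site 0 has a log-height uniform on $(s',s'+\eta/2)$. The resulting intensity $\bar h_i$ at site 0 is at most $g$. Add singletons with the nonnegative intensity $\lambda_i-dh_i-\bar h_i$. The margin is then $\exp(-\Lambda_i)$. Under both laws, the cluster maxima have intensity $g$ on $I$.

Consider the clusters starting at the first $m-d$ times of block $j$. Their maxima in $I$ form independent Poisson processes $\Xi_j$, $0\le j\le k+1$, with intensity $\lambda=(m-d)g$ under both laws. A cluster with maximum in $I$ that starts at one of the last $d$ times adds either one point to $\Xi_j$, or one point to each of $\Xi_j$ and $\Xi_{j+1}$. These additions have intensities
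$$q_1(s)=d\{g(s)-\bar h_i(s)\},\qquad q_2(s,s')=\frac{2d}\eta\,h_i(s')\,\mathbf 1\{0<s-s'<\eta/2\}$$
on $I$ and $I^2$ respectively. Their total mass is $\epsilon_n=O((\log n)^2/m)$.

With probability tending to one, no log-height exceeds $s_+$ and no $\Xi_j$ is empty. On this event, $\log M_j$ is the largest point of the augmented $\Xi_j$. It remains to show that the additions change the joint law of the $\Xi_j$ by $o(1)$ in total variation.

At each boundary, replace the Poisson number of additions by a Bernoulli number with the same mean. This costs at most $(k+1)\epsilon_n^2\to0$, because $k/m^2=n^{1-3\mu+o(1)}$. Mecke's formula (Last and Penrose, 2017) states that
$$E\sum_{s\in\Xi}\Phi(s,\Xi)=\int E\,\Phi(s,\Xi\cup\{s\})\lambda(s)\,ds\qquad(\Phi\ge0).$$
It shows that the addition at one boundary has likelihood ratio
$$1-\epsilon_n+\sum_{s\in\Xi_j}\frac{q_1(s)}{\lambda(s)}+\sum_{s\in\Xi_j}\sum_{s'\in\Xi_{j+1}}\frac{q_2(s,s')}{\lambda(s)\lambda(s')}.$$
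Expanding in compensated Poisson integrals, which are orthogonal, its variance is
$$\int_I\frac{(q_1+\int q_2\,ds')^2}{\lambda}\,ds+\int_I\frac{(\int q_2\,ds)^2}{\lambda}\,ds'+\iint_{I^2}\frac{q_2(s,s')^2}{\lambda(s)\lambda(s')}\,ds\,ds'.$$
Each of the first two terms is at most $d^2(m-d)^{-1}\int_Ig=O((\log n)^2/m^2)$. The third integrand is $O(m^{-2})$ on a strip of area $O(\log n)$, and zero elsewhere.

Even-numbered boundaries affect disjoint pairs of blocks. Their joint $\chi^2$-divergence is therefore at most
$$\{1+O((\log n)^2/m^2)\}^{k+1}-1\to0.$$
The same holds for odd-numbered boundaries. Adding independent points cannot increase total variation distance, so the triangle inequality bounds the effect of all additions by $o(1)$. Under both $P_0$ and $P_1$, the law of $(\log M_j)_{j\le k}$ is thus within $o(1)$ of the law of $(\max\Xi_j)_{j\le k}$. $\square$
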